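# Nearly Tight Bounds for Recoverable Robust Submodular Maximization with Commitment under a Matroid Constraint

Claude

*Autonomous unpublished manuscript*

We study a two-stage game for a monotone submodular function and a matroid of rank $k$. A player selects an independent set, and an adversary deletes at most $w$ elements of the ground set. The player must keep every surviving element and may add one element for each one lost. Greedy algorithms are known to be optimal for a modular function with any matroid, and for an $\mathrm M^\natural$-concave function with a uniform matroid.

We show that the common generalization of these two cases admits no constant approximation factor in the value oracle model. Let $\mu=\min\{k^{1/3},w^{1/5}\}$. Every randomized algorithm with polynomially many queries has factor $O(\log^{1/3}(k+w)/\mu)$, even for an $\mathrm M^\natural$-concave function and a partition matroid. Both exponents are optimal: a randomized polynomial-time algorithm achieves $\Omega(1/(\mu\log^3(2\mu)))$ in expectation for every monotone submodular function and every matroid. If the first selection must be a base, the best factor in terms of $k$ is $k^{-1/2}$, up to logarithmic factors.

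**Keywords:** *Recoverable robust optimization, commitment, submodular maximization, matroid constraint, query lower bounds.*

## 1. Introduction.

A planner who has promised resources to some customers can react to cancellations only by serving additional customers, because the remaining promises are binding. Hommelsheim et al. (2023) formalized this situation as recoverable robust optimization with commitment. Münch, Raach, and de Vries (2025) studied it for submodular maximization under a cardinality constraint. In their problem, called RSMC, deleted elements of the solution are replaced one for one.

Each of the two papers identifies a case in which the greedy algorithm is optimal. The first treats modular functions over arbitrary matroids, and the second treats $\mathrm M^\natural$-concave functions under a cardinality constraint. Both proofs rest on exchange properties, so one might expect a common generalization. One might also expect the constant factors of Münch et al. to carry over to matroids, as they do when nothing is deleted. We show that both expectations fail, and we determine up to logarithmic factors what can be achieved instead.

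**Definition 1.** *Throughout, $I$ is a set of $n$ elements and $f\colon 2^I\to\mathbb R_{\ge0}$ is **monotone**, **submodular**, and **normalized** ($f(\emptyset)=0$). Elements of value zero are allowed. We write $f(x|X)=f(X\cup\{x\})-f(X)$. Further, $M$ is a matroid on $I$ without loops, with rank function $\operatorname{rk}$ and rank $k$. Contracting $F\subseteq I$ gives the matroid $M/F$ on $I\setminus F$.*

We abbreviate the matroid version of RSMC as RSMM.

**Definition 2.** *An instance of* RSMM *is a tuple $(I,f,M,w)$ with an integer **deletion parameter** $1\le w<n$. An **initial solution** is an independent set $S$, and a **deletion set** is a set $D\subseteq I$ with $|D|\le w$. A **second-stage solution** is a set $R\subseteq I\setminus(S\cup D)$ with $|R|\le|S\cap D|$ for which the **ultimate solution** $(S\setminus D)\cup R$ is independent.*

*Let $\operatorname{val}(S,D)$ be the largest value of an ultimate solution for $S$ and $D$, and put*
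$$\operatorname{val}(S)=\min_{|D|\le w}\operatorname{val}(S,D),\qquad \mathrm{Opt}=\max_{S\text{ independent}}\operatorname{val}(S).$$

For a uniform matroid and $w\le k$, this is exactly RSMC. Algorithms access $f$ through a value oracle and $M$ through an independence oracle.

**Definition 3.** *A randomized algorithm has **approximation factor** at least $\alpha$ if, on every instance under consideration, the expected value of its ultimate solution is at least $\alpha\cdot\mathrm{Opt}$. The adversary chooses $D$ after seeing $S$.*

### 1.1. Results.

Let $\mu=\min\{k^{1/3},w^{1/5}\}$.

Our main result is a lower bound. Every randomized algorithm with polynomially many value queries has factor $O(\log^{1/3}(k+w)/\mu)$ (Theorem 1 and Corollary 1). The hard instances have a partition matroid and an $\mathrm M^\natural$-concave objective function. The bound applies to all pairs $(k,w)$, including the range $w=O(k/\log^2k)$ in which Münch et al. obtain a constant factor for uniform matroids. It holds even if the second stage is solved optimally.

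We then show that both exponents are best possible. For arbitrary $f$ and $M$, a randomized polynomial-time algorithm has factor $\Omega(1/(\mu\log^3(2\mu)))$ (Theorem 2). In particular, under the convention $w\le k$ of RSMC, the optimal factor is $w^{-1/5}$ up to factors polylogarithmic in $n$.

This algorithm may choose an initial solution far smaller than a base, and that cannot be avoided. Algorithms that make polynomially many queries and always start from a base have factor $O(\sqrt{\log k/k})$, even for $w\le k$. A deterministic polynomial-time algorithm of this kind achieves $\Omega(1/\sqrt{k\log(2k)})$ (Theorem 3).

The hardness comes from the one-for-one rule of Münch et al. If $w$ elements may always be added, a constant factor is possible (Remark 1).

### 1.2. Related work.

The closest work is that of Münch et al. (2025). Besides the exact result for $\mathrm M^\natural$-concave functions, they prove the factor $1/3$ for $w=1$, the factor $0.108$ for $w$ up to order $k/\log^2k$, and a curvature-dependent factor for all $w\le k$. These results all concern uniform matroids. We use their upper bound on the optimum as our benchmark.

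Hommelsheim et al. (2023) consider modular objectives and a fixed number of additions. They prove that a maximum-weight base is an optimal initial solution when at least as many additions as deletions are allowed. They also show that the problem is NP-hard for bipartite matchings.

Without a second stage, Orlin et al. (2018) and Bogunovic et al. (2017) obtain constant factors under a cardinality constraint when $w$ is sufficiently small relative to $k$. Our use of disjoint greedy blocks is borrowed from their algorithms. For general independence systems, Orlin et al. lose a factor $w+1$, with a running time that scales as $n^{w+1}$. Dütting et al. (2022) obtain constant factors over matroids in a model without commitment, where the solution is chosen from a summary after the deletions.

To hide a set of small value from an algorithm, we use the functions and the indistinguishability argument of Goemans et al. (2009) and Svitkina and Fleischer (2011). The new part of our lower bound is a matroid and a deletion budget that force the algorithm to commit to hidden elements.

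### 1.3. Brief outline.

Section 2 collects basic tools. Section 3 proves the lower bound, and Section 4 presents the nearly matching algorithm. Section 5 treats initial solutions that are bases. Three short auxiliary proofs appear in the Appendix.

## 2. Maximizing a submodular function under a matroid constraint.

### 2.1. The greedy algorithm and spread sets.

**Algorithm 1:**

*Input:* A function $f$, a matroid $M$, a subset $U$ of its ground set, and an integer $j$.
*Output:* An independent set $G\subseteq U$ with $|G|\le j$.

1. Set $G\leftarrow\emptyset$.
2. While $|G|<j$ and some $x\in U\setminus G$ makes $G\cup\{x\}$ independent, add such an $x$ with maximum $f(x|G)$.
3. Return $G$.

We denote the successive marginal gains by $y_1\ge y_2\ge\cdots$.

**Proposition 1.** *(Fisher et al. 1978) The set returned by Algorithm 1 has at least half the value of any independent subset of $U$ with at most $j$ elements.*

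**Definition 4.** *A set $G$ is **$\tau$-spread** if $f(X)\ge\tau|X|$ for every $X\subseteq G$.*

By submodularity, the first $q$ elements chosen by Algorithm 1 form a $y_q$-spread set. Whether a set is $\tau$-spread can be tested in polynomial time by submodular function minimization (Grötschel et al. 1981).

Elements that cannot extend a spread set have little value together.

**Lemma 1.** *Let $G$ be $\tau$-spread, and let $X\subseteq I\setminus G$ be such that $G\cup\{x\}$ is not $\tau$-spread for any $x\in X$. Then $f(X)\le\tau(|G|+|X|)$.*

### 2.2. The benchmark and the second stage.

**Definition 5.** *For $U\subseteq I$ and an integer $j\ge1$, let*
$$\nu_j(U)=\max\{f(X):X\subseteq U\text{ independent},\ |X|\le j\},\qquad \beta_j=\min_{|D|\le w}\nu_j(I\setminus D).$$

Every ultimate solution is an independent subset of $I\setminus D$. Hence $\mathrm{Opt}\le\beta_k$, as in Münch et al. (2025, Theorem 1). We will often use that $f$ and $\nu_j$ are subadditive.

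Given $S$ and $D$, put $A=S\setminus D$. Apply Algorithm 1 to the function $X\mapsto f(A\cup X)-f(A)$, the matroid $M/A$, the set $I\setminus(S\cup D)$, and $j=|S\cap D|$. By Proposition 1, this yields an ultimate solution of value at least $\operatorname{val}(S,D)/2$. It therefore suffices to study $\operatorname{val}(S)$.

## 3. A lower bound for $\mathrm M^\natural$-concave objective functions.

Matroid rank functions are $\mathrm M^\natural$-concave, and adding a modular function preserves this property. Without deletions, such a function can be maximized exactly over a matroid in polynomial time (see Murota 2003).

**Theorem 1.** *Let $k\ge2$, $w$, and $Q$ be positive integers, and let $r=\lceil\log_2(Qk)\rceil$. Suppose that*
$$L=\left\lfloor\min\left\{\Big(\frac{k}{7r}\Big)^{1/3},\Big(\frac{w}{36r}\Big)^{1/5}\right\}\right\rfloor\ge2 .$$
*Consider a randomized algorithm that, on instances with at most $k+2w$ elements, chooses its initial solution $S$ after at most $Q$ value queries. There is such an instance, with deletion parameter $w$ and a partition matroid of rank $k$, on which*
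$$\mathbb E[\operatorname{val}(S)]\le\frac7L\,\mathrm{Opt}.$$
*Its objective function is the sum of a matroid rank function and a nonnegative modular function.*

The construction confronts the algorithm with a dilemma. A small initial solution permits too few replacements. A large one contains poor elements, which the adversary leaves in place so that they block good ones.

We first record the standard way of hiding the poor elements. Let $t=Lr$. For a finite set $E$ and $J\subseteq E$, define
$$g_J(X)=\min\big\{t,\ |X\setminus J|+\min\{r,|X\cap J|\}\big\}\qquad(X\subseteq E).$$
This is the rank function of the matroid whose independent sets have at most $t$ elements, at most $r$ of them in $J$.

**Lemma 2.** *Let $J\subseteq E$ be random, and suppose that each $r$-element set is contained in $J$ with probability at most $(6L)^{-r}$. Then $\Pr[g_J(X)\ne g_\emptyset(X)]\le2^{-r}$ for every fixed $X\subseteq E$.*

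**Example 1.** *Put*
$$m=6L^2,\qquad N=tm=6L^3r,\qquad w_0=N(m-L).$$
*The choice of $L$ gives $N<k$ and $w_0<w$. The independent sets of $M$ contain at most one element of each of the following $k$ parts:*

- *$N$ main parts $E_i\cup\{z_i\}$, where $|E_i|=m$;*
- *one part $P$ with $w-w_0$ elements;*
- *$k-N-1$ parts that each consist of one dummy element.*

*Let $E=\bigcup_iE_i$ and $Z=\{z_1,\dots,z_N\}$. Form $J$ by choosing a uniformly random $L$-element subset of each $E_i$, independently for different $i$. The objective function is*
$$f_J(X)=g_J(X\cap E)+\frac{|X\cap Z|}{m}+t\,|X\cap P|.$$

The ground set has $NL+w+k-1\le k+2w$ elements. Any $j$ given elements of $E_i$ all lie in $J$ with probability at most $(L/m)^j=(6L)^{-j}$, so Lemma 2 applies.

Put $V=(E\setminus J)\cup Z$. This set has $m-L+1$ elements in each main part, and $w_0+N$ elements in total.

**Lemma 3.** *For every outcome of $J$, the instance of Example 1 has $\mathrm{Opt}=\beta_k=t$.*

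*Proof.* Since $N\le w_0$, the set $P\cup Z$ is a deletion set. Hence $\beta_k\le t$.

Let $S^*$ consist of one element of $P$ and one element of each $E_i\setminus J$, and let $D$ be a deletion set. Each deleted element of $S^*$ may be replaced by any surviving element of its own part. If $P\not\subseteq D$, this gives a value of at least $t$.

Otherwise, $|D\cap V|\le w_0$, so at least $N$ elements of $V$ survive. Let $a$ be the number of indices $i$ with $E_i\setminus J\not\subseteq D$. In each of these parts, we keep or add an element of $E_i\setminus J$. These parts contain at most $am$ elements of $V$, so $z_i$ survives in at least $N-am$ other main parts. There, the element of $S^*$ has been deleted, and we add $z_i$. The resulting value is at least
$$\min\{t,a\}+\frac{\max\{0,N-am\}}{m}=t.\qquad\square$$

**Lemma 4.** *For every fixed independent set $S$ in Example 1, $\Pr_J[\operatorname{val}(S)>5r]\le e^{-t/2}$.*

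*Proof.* **Case 1:** Assume that $|S\cap(E\cup Z)|<24Lt$. The set $D=(E\setminus J)\cup P$ has exactly $w$ elements. No dummy is deleted, so every ultimate solution has at most $|S\cap(E\cup Z\cup P)|\le24Lt$ elements that are not dummies. They all lie in $J\cup Z$. Therefore
$$\operatorname{val}(S,D)\le r+\frac{24Lt}{m}=5r.$$

**Case 2:** Assume that $|S\cap(E\cup Z)|\ge24Lt$. These elements lie in distinct parts. Hence they belong to $J\cup Z$ independently, each with probability at least $1/(6L)$. The expectation of $|S\cap(J\cup Z)|$ is thus at least $4t$. By the Chernoff bound, with probability at least $1-e^{-t/2}$ there is a set $A\subseteq S\cap(J\cup Z)$ with $|A|=2t$.

In that event, let $D$ consist of $P$ and all elements of $V$ in parts that do not meet $A$. Then
$$|D|=w+N-2t(m-L+1)\le w.$$
The set $A$ survives and prevents any addition in its parts. Apart from dummies, every ultimate solution is therefore contained in $A\cup J$. Its value is at most $r+2t/m\le2r$. $\square$

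*Proof of Theorem 1.* Fix the random bits of the algorithm, and run it on the matroid of Example 1 with the function $f_\emptyset$. This determines at most $Q$ queries and an initial solution, none of which depends on $J$.

By Lemma 2, with probability at least $1-Q2^{-r}\ge1-1/k$, the function $f_J$ agrees with $f_\emptyset$ on all these queries. The algorithm then returns the same initial solution for $f_J$. Lemmas 3 and 4 give
$$\mathbb E_J[\operatorname{val}(S)]\le5r+t\Big(\frac1k+e^{-t/2}\Big)\le5r+2\le7r,$$
where we used $t\le k$ and $te^{-t/2}\le1$. Averaging over the random bits shows that some $J$ satisfies $\mathbb E[\operatorname{val}(S)]\le7r=\frac7L\mathrm{Opt}$. $\square$

**Corollary 1.** *Every randomized algorithm with polynomially many value queries has approximation factor $O(\log^{1/3}(k+w)/\mu)$ on instances of rank $k$ with deletion parameter $w$. This holds even for partition matroids and $\mathrm M^\natural$-concave objective functions.*

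*Proof.* Take $Q$ polynomial in $k+2w$, so that $r=O(\log(k+w))$. We have $L\ge\lfloor\mu/(3r^{1/3})\rfloor$. If $L<2$, the bound is trivial. Otherwise, Theorem 1 applies. $\square$

## 4. A nearly matching approximation algorithm.

We now show that the exponents in Corollary 1 cannot be increased, even for general functions and matroids.

**Theorem 2.** *A randomized polynomial-time algorithm computes, for every* RSMM*-instance, an initial solution $S$ with*
$$\mathbb E[\operatorname{val}(S)]=\Omega\Big(\frac{\beta_k}{\mu\log^3(2\mu)}\Big).$$

The algorithm guesses the number $\ell$ of elements that a good solution needs after the worst deletion. It then selects a set that is large enough to earn many replacements, but whose surviving elements block little.

### 4.1. Reduction to a single scale.

Let $b=\beta_1$, which is the $(w+1)$-th largest value of a single element. Deleting the $w$ most valuable elements shows that $b\le\beta_j\le jb$. In particular, we may assume $b>0$.

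The first lemma limits the relevant solution sizes to $K=\min\{k,4w\}$.

**Lemma 5.** *An independent set $S^0$ can be computed in polynomial time such that at least one of the following holds:*

1. *$f(S^0\setminus D)\ge\beta_k/16$ for every deletion set $D$;*
2. *$\beta_K\ge\beta_k/2$.*

**Remark 1.** Suppose that the second stage could always add $w$ elements. The empty initial solution would then have value $\beta_w\ge\beta_K/4$, and $\beta_k$ would still bound the optimum. By Lemma 5, a fair coin toss between $S^0$ and $\emptyset$ would give a constant factor.

Define $\Delta_\ell=\beta_{2\ell}-\beta_\ell$. Whenever this difference is positive, the instance contains a set that resembles the set $Z$ of Example 1. Its elements are expensive for the adversary to delete, and this leaves some slack elsewhere.

**Lemma 6.** *If $\Delta_\ell>0$, there is an independent $(\Delta_\ell/\ell)$-spread set $Z_\ell$ of cardinality $\ell$ with the following property. For every deletion set $D$ and every $Y\subseteq I$ with $|Y|\le|Z_\ell\cap D|$,*
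$$\nu_{2\ell}\big(I\setminus(D\cup Y)\big)\ge\Delta_\ell .$$

*Proof.* Let $D_1$ attain the minimum in the definition of $\beta_\ell$. Choose an independent set $T\subseteq I\setminus D_1$ with $|T|\le2\ell$ and $f(T)\ge\beta_{2\ell}$. Since $f(T)>\beta_\ell$, we have $|T|>\ell$.

Order $T$ by Algorithm 1, and let $Z_\ell$ consist of the first $\ell$ elements. Then $f(Z_\ell)\le\beta_\ell$. The remaining gains, of which there are at most $\ell$, sum to at least $\Delta_\ell$. Hence $y_\ell\ge\Delta_\ell/\ell$, and $Z_\ell$ is $(\Delta_\ell/\ell)$-spread.

Given $D$ and $Y$, the set $(D\setminus Z_\ell)\cup Y$ is a deletion set. It is therefore avoided by an independent set $T'$ with $|T'|\le2\ell$ and $f(T')\ge\beta_{2\ell}$. The set $T'\setminus Z_\ell$ avoids $D\cup Y$ and has value at least $\beta_{2\ell}-f(Z_\ell)\ge\Delta_\ell$. $\square$

The set $Z_\ell$ is used only in the analysis.

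### 4.2. Initial solutions that block little.

The next algorithm receives a set $F$ that must not be blocked. It protects $F$ by working in $M/F$.

**Algorithm 2:**

*Input:* Integers $\ell,\sigma$ with $1\le\sigma\le\ell/8$, a number $\Gamma>0$, and $F\subseteq I$ with $\operatorname{rk}(F)\le\ell/2$.
*Output:* An initial solution $S$.

1. Set $\tau\leftarrow\Gamma/(4\sigma)$ and $H\leftarrow\emptyset$.
2. Let $G$ be inclusion-wise maximal among the $\tau$-spread independent sets of $M/F$ with at most $\sigma$ elements.
3. If $|G|<\sigma$, let $H$ be inclusion-wise maximal among the $\frac{\Gamma}{2\ell}$-spread independent sets of $M/(F\cup G)$ with at most $\sigma$ elements.
4. Return $S=G\cup H$.

Both set families are closed under taking subsets, so $G$ and $H$ can be built one element at a time in polynomial time. The output is independent in $M/F$.

The main lemma states that the adversary can defeat $S$ only if a set of small rank is essential.

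**Lemma 7.** *Let $S$ be returned by Algorithm 2 with $\Gamma\le\Delta_\ell$, and let $D$ be a deletion set with*
$$\operatorname{val}(S,D)<\frac{\Gamma\sigma}{22\ell}.\tag{1}$$
*Then:*

(a) *$|Z_\ell\cap D|\ge\ell/2$.*

(b) *There is a set $B\subseteq I\setminus F$ with $\operatorname{rk}(B)\le\sigma^2/(2\ell)$ and $\nu_{2\ell}(I\setminus(D\cup B))<\Gamma$.*

*Proof.* Write $v=\operatorname{val}(S,D)$, $U=I\setminus D$, $A=S\setminus D$, and $s=|S\cap D|$.

**Step 1: Many replacements are available.** We first show that $|G|=\sigma$ or $|H|=\sigma$. Suppose not, and let $X=Z_\ell\setminus\operatorname{span}(F\cup G\cup H)$. Since $Z_\ell$ is independent,
$$|X|\ge\ell-\ell/2-2\sigma>|H|.$$
The maximality of $H$ and Lemma 1 give
$$f(X)\le\frac{\Gamma}{2\ell}(|H|+|X|)<\frac\Gamma\ell|X|.$$
This is impossible because $Z_\ell$ is $(\Gamma/\ell)$-spread.

Since $f(A)\le v$ and the sets $G$ and $H$ are spread, (1) implies
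$$|A\cap G|\le\frac v\tau<\frac\sigma2,\qquad |A\cap H|\le\frac{2\ell v}{\Gamma}<\frac\sigma2 .$$
Consequently, $|A|<\sigma$ and $\sigma/2<s\le2\sigma$.

Let $X\subseteq U$ be such that $A\cup X$ is independent. If $|X|\le s$, then $X\setminus A$ is a second-stage solution. A larger $X$ can be split into sets of at most $s$ elements, and $\lceil2\ell/s\rceil\le5\ell/\sigma$. Hence
$$f(X)\le v\ \text{ if }|X|\le s,\qquad f(X)\le\frac{5\ell}{\sigma}v\ \text{ if }|X|\le2\ell.\tag{2}$$

**Step 2: Proof of (a).** If (a) fails, then $|Z_\ell\cap U|>\ell/2\ge|A|+s$. We can then augment $A$ by a set $X\subseteq Z_\ell\cap U$ of $s$ elements while preserving independence. This set has $f(X)\ge s\Gamma/\ell>v$, contradicting (2).

**Step 3: Construction of $B$.** Let $W=I$ if $|G|=\sigma$, and let $W=\operatorname{span}(F\cup G)$ otherwise. Start with $R=\emptyset$. As long as possible, add an element $x\in W\cap U$ for which $f(x|R)\ge\tau$ and $(A\cap G)\cup R\cup\{x\}$ is independent.

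Throughout this process, $f(R)\ge\tau|R|$. Moreover, $A\cup R$ is independent, because $H$ is independent in $M/W$. Since $\tau s>\Gamma/8>v$, the first bound in (2) shows that $|R|$ never reaches $s$. Thus $\tau|R|\le f(R)\le v$ at the end.

Let $B'=\operatorname{span}((A\cap G)\cup R)$ and $B=B'\setminus F$. By (1),
$$\operatorname{rk}(B)\le\frac{2v}{\tau}=\frac{8\sigma v}{\Gamma}\le\frac{\sigma^2}{2\ell}.$$

**Step 4: The value outside $B$.** Consider $X\subseteq U\setminus B'$ with $|X|\le\sigma$. Every $x\in X\cap W$ has $f(x|R)<\tau$, so
$$f(X\cap W)\le v+\tau|X\cap W|.$$
If $X\setminus W$ is nonempty, then $|G|<\sigma$. In that case, the maximality of $G$ and Lemma 1 give $f(X\setminus W)\le\tau(\sigma+|X\setminus W|)$. Together,
$$f(X)\le v+2\tau\sigma=v+\Gamma/2.\tag{3}$$

Now let $T\subseteq U\setminus B$ be independent with $|T|\le2\ell$. The set $A\cup(T\cap F)$ is independent, since $A$ is independent in $M/F$. By augmentation, there is also a set $X\subseteq T\setminus F$ with $|X|\le|A|<\sigma$ such that $A\cup(T\setminus(F\cup X))$ is independent. Notice that $X\subseteq U\setminus B'$.

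Apply (2) to $T\cap F$ and to $T\setminus(F\cup X)$, and apply (3) to $X$. With (1), this yields
$$f(T)\le\frac{10\ell}{\sigma}v+v+\frac\Gamma2\le\frac{11\ell}{\sigma}v+\frac\Gamma2<\Gamma.\qquad\square$$

### 4.3. Two choices of the protected set.

For small $\ell$, we protect the elements of large value. A set $B$ of small rank outside $F$ then contributes little value to any independent set.

**Lemma 8.** *Given an integer $\ell\ge2^{10}$ and $\Delta>0$, an independent set $S$ can be computed in polynomial time such that $\Delta\le\Delta_\ell$ implies*
$$\operatorname{val}(S)\ge\frac{\Delta}{44\,\ell^{1/3}}.$$

*Proof.* Let $h=\Delta/(4\ell^{1/3})$ and $F=\{x\in I:f(\{x\})\ge h\}$. In the analysis, assume $\Delta\le\Delta_\ell$.

**Case 1:** If $\operatorname{rk}(F)>\ell/2$, return a maximal independent subset $S$ of $F$. If an element of $S$ survives, the value is at least $h$. Otherwise, every independent subset of $I\setminus D$ with at most $|S|$ elements is a second-stage solution. Since $|S|>\ell/2$, one of them has value at least $\beta_{2\ell}/4\ge\Delta/4$.

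**Case 2:** If $\operatorname{rk}(F)\le\ell/2$, run Algorithm 2 with $\Gamma=\Delta/2$ and $\sigma=\lceil\ell^{2/3}\rceil$. As $\ell\ge2^{10}$, we have $\sigma\le\ell/8$.

Suppose that a deletion set $D$ satisfies (1). The set $B$ from Lemma 7 has rank at most $2\ell^{1/3}$, and each of its elements has value below $h$. Thus
$$\beta_{2\ell}\le\nu_{2\ell}(I\setminus D)<\Gamma+2\ell^{1/3}h=\Delta\le\beta_{2\ell},$$
a contradiction. Hence $\operatorname{val}(S)\ge\Gamma\sigma/(22\ell)\ge\Delta/(44\ell^{1/3})$. $\square$

For large $\ell$, we first find $O(w)$ elements that carry enough value, and we protect their densest part. A set $B$ of small rank then contains few of these elements, and Lemma 6 shows that they can be spared.

**Lemma 9.** *Let $\ell\ge2^{10}$ be an integer with $w^{3/5}<\ell<4w$, and let $\lambda=\sum_{q=1}^{2\ell}1/q$. Given $\Delta>0$, an independent set $S$ can be computed in polynomial time such that $\Delta\le\Delta_\ell$ implies*
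$$\operatorname{val}(S)\ge\frac{\Delta}{5632\,\lambda}\sqrt{\frac\ell w}.$$

*Proof.* Put $\Gamma=\Delta/(8\lambda)$ and start with $C=\emptyset$. While $|C|<6w$, run Algorithm 1 on $I\setminus C$ with $j=2\ell$. If some index $q$ satisfies $qy_q\ge2\Gamma$, add the first $q$ chosen elements to $C$ and call them a *block*. Otherwise, stop. At the end, $|C|<6w+2\ell<14w$.

Let $d=28w/\ell$. By submodular function minimization, find $F\subseteq C$ that minimizes $d\operatorname{rk}(F)-|F|$. Comparing $F$ with $\emptyset$ gives $\operatorname{rk}(F)\le|C|/d\le\ell/2$. Comparing $F$ with $F\cup Y$ gives
$$|Y|\le d\operatorname{rk}(Y)\qquad\text{for all }Y\subseteq C\setminus F.\tag{4}$$

Return the output of Algorithm 2 for $\sigma=\lfloor\ell^{3/2}/(16\sqrt w)\rfloor$. The condition $\ell<4w$ gives $\sigma\le\ell/8$. Further, $\ell^{3/2}/\sqrt w>\ell^{2/3}>16$, so $\sigma\ge1$ and $\sigma\ge\ell^{3/2}/(32\sqrt w)$.

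Assume $\Delta\le\Delta_\ell$, and suppose that a deletion set $D$ satisfies (1). Take $B$ from Lemma 7 and put $Y=B\cap C$. By (4) and Lemma 7(a),
$$|Y|\le\frac{d\sigma^2}{2\ell}=\frac{14w\sigma^2}{\ell^2}\le\frac\ell2\le|Z_\ell\cap D|.$$
We claim that
$$\nu_{2\ell}\big(C\setminus(D\cup Y)\big)\ge\Gamma.\tag{5}$$

**Case 1:** Assume that $|C|\ge6w$. Since $|D\cup Y|\le3w$, some block has at least half of its elements outside $D\cup Y$. This block is independent and $y_q$-spread, where $q\le2\ell$ is its cardinality. The remaining elements therefore have value at least $qy_q/2\ge\Gamma$.

**Case 2:** Assume that $|C|<6w$. Then all gains in the last run of Algorithm 1 satisfied $y_q<2\Gamma/q$. By Proposition 1, $\nu_{2\ell}(I\setminus C)\le4\Gamma\lambda=\Delta/2$. By Lemma 6, $\nu_{2\ell}(I\setminus(D\cup Y))\ge\Delta$. The left side of (5) is thus at least $\Delta/2\ge\Gamma$.

Since $C\setminus(D\cup Y)\subseteq I\setminus(D\cup B)$, Inequality (5) contradicts Lemma 7(b). Hence $\operatorname{val}(S)\ge\Gamma\sigma/(22\ell)$, and the claim follows from $8\cdot22\cdot32=5632$. $\square$

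### 4.4. Combining the scales.

Call $\ell$ a *scale* if it is a power of two with $2^{10}\le\ell<K$.

**Algorithm 3:**

*Input:* An RSMM-instance.
*Output:* An initial solution.

Carry out one of the following steps, each with probability $1/3$.

1. Return the set $S^0$ of Lemma 5.
2. Return a single element of maximum value.
3. If there is no scale, return $\emptyset$. Otherwise, choose a scale $\ell$ and then $\Delta\in\{b,2b,4b,\dots,2\ell b\}$ uniformly at random. Return the set of Lemma 8 if $\ell\le w^{3/5}$, and the set of Lemma 9 otherwise.

*Proof of Theorem 2.* In the first alternative of Lemma 5, Step 1 already gives the claim. We may therefore assume $\beta_K\ge\beta_k/2$.

The set returned in Step 2 satisfies $\operatorname{val}(S)\ge b$: if its element is deleted, we add the best surviving element.

Let $\kappa=2+\log_2K$. Since $K\le4\mu^5$, we have $\kappa=O(\log(2\mu))$. Let $\mathcal L$ be the set of scales with $\Delta_\ell\ge b$, and fix $\ell\in\mathcal L$. As $\Delta_\ell\le2\ell b$, Step 3 chooses this scale together with a value $\Delta\in(\Delta_\ell/2,\Delta_\ell]$ with probability at least $1/\kappa^2$.

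If $\ell\le w^{3/5}$, then $\ell^{1/3}\le\mu$, because also $\ell<k$. If $\ell>w^{3/5}$, then $k>w^{3/5}$, so $\mu=w^{1/5}$ and $\sqrt{\ell/w}\ge1/\mu$. Moreover, $\lambda=O(\kappa)$ in Lemma 9. In both cases, the returned set has $\operatorname{val}(S)=\Omega(\Delta_\ell/(\mu\kappa))$.

These events are disjoint for different scales, so
$$\mathbb E[\operatorname{val}(S)]=\Omega\Big(b+\frac1{\mu\kappa^3}\sum_{\ell\in\mathcal L}\Delta_\ell\Big).$$
Finally, the differences $\Delta_\ell$ telescope:
$$\frac{\beta_k}2\le\beta_K\le\beta_{2^{10}}+\sum_{\ell\text{ scale}}\Delta_\ell\le(2^{10}+\kappa)b+\sum_{\ell\in\mathcal L}\Delta_\ell.$$
The last two displays prove the theorem. $\square$

## 5. RSMM with a base as the initial solution.

In the two exactly solvable cases from the introduction, an optimal initial solution can be taken to be a base. We now determine the factor that is achievable under this requirement.

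**Theorem 3.**

(a) *A deterministic polynomial-time algorithm computes a base $S$, not depending on $w$, such that every deletion set $D$ satisfies*
$$\operatorname{val}(S,D)\ge\frac{\nu_k(I\setminus D)}{7\sqrt{k\log_2(2k)}}.$$

(b) *Let $k\ge2$ and $r=\lceil\log_2(Qk)\rceil$, and suppose that $L=\lfloor\sqrt{k/(24r)}\rfloor\ge2$. Consider a randomized algorithm that, on instances with at most $2k$ elements, returns a base $S$ after at most $Q$ value queries. There is such an instance, with a partition matroid of rank $k$, a matroid rank function $f$, and $w\le k$, in which some base $S^*$ satisfies*
$$\mathbb E[\operatorname{val}(S)]\le\frac6L\operatorname{val}(S^*).$$

Part (a) uses the following exchange property and algorithm.

**Proposition 2.** *(Greene 1973) For bases $S,T$ of a matroid and $A\subseteq S\setminus T$, there is a set $X\subseteq T\setminus S$ such that both $(S\setminus A)\cup X$ and $(T\setminus X)\cup A$ are bases.*

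**Algorithm 4:**

*Input:* A function $f$ and a matroid $M$.
*Output:* A base $S$.

1. Set $S\leftarrow\emptyset$.
2. Run Algorithm 1 with $f$ itself, the matroid $M/S$, $U=I\setminus S$, and $j=k-|S|$.
3. Choose $q$ that maximizes $y_q\sqrt q$. Let the block $G$ consist of the first $q$ chosen elements, put $\delta(G)=y_q\sqrt q$, and append $G$ to $S$.
4. If $|S|<k$, go to Step 2. Otherwise, return $S$.

*Proof of Theorem 3.* (a) Let $G$ be a block, and let $S'$ be the union of the earlier blocks. Proposition 1 and the choice of $q$ give
$$f(X)\le2\sum_{j=1}^{|X|}\frac{\delta(G)}{\sqrt j}\le4\delta(G)\sqrt{|X|}\quad\text{for all $X$ independent in }M/S'.\tag{6}$$

Fix $D$ and put $A=S\setminus D$. Since $G$ is $y_q$-spread, $f(A)\ge|A\cap G|\,\delta(G)/\sqrt{|G|}$. Summing over all blocks, we obtain
$$\sum_G|A\cap G|\,\delta(G)^2\le\sum_G|A\cap G|^2\,\delta(G)^2\le kf(A)^2.\tag{7}$$

Let $T$ attain $\nu_k(I\setminus D)$, and extend it to a base $T^+$ of $M$. Apply Proposition 2 to $S$, $T^+$, and $A_0=A\setminus T^+$ to obtain $X_0\subseteq T^+\setminus S$. Then $A\cup(T\setminus X_0)$ is independent. Since $|S|=k$, this set is an ultimate solution. Hence
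$$f(T)\le\operatorname{val}(S,D)+f(X_0).\tag{8}$$

List $A_0=\{a_1,\dots,a_p\}$ in the order of insertion into $S$. Both $A_0$ and $X_0$ are bases of $M/(S\setminus A_0)$. By repeated augmentation, we can order $X_0=\{x_1,\dots,x_p\}$ so that $\{a_1,\dots,a_{j-1},x_j,\dots,x_p\}$ is a base of this contraction for every $j$.

Let $\delta_j$ be the smallest value $\delta(G)$ among the blocks that meet $\{a_1,\dots,a_j\}$. The set $\{x_j,\dots,x_p\}$ remains independent after contracting all blocks that precede any such block. By (6), each of its subsets $X$ therefore satisfies $f(X)\le4\delta_j\sqrt{|X|}$.

The sequence $(\delta_j)$ is nonincreasing. Together with (7), this gives
$$\sum_{i\ge0:\,2^i\le p}2^i\delta_{2^i}^2\le2\sum_{j=1}^p\delta_j^2\le2kf(A)^2 .$$
Split $X_0$ into the at most $\log_2(2k)$ groups $\{x_j:2^i\le j<2^{i+1}\}$. By the Cauchy–Schwarz inequality,
$$f(X_0)\le4\sum_{i\ge0:\,2^i\le p}2^{i/2}\delta_{2^i}\le4\sqrt{2k\log_2(2k)}\,f(A).$$
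Since $f(A)\le\operatorname{val}(S,D)$ and $1+4\sqrt2<7$, the claim follows from (8).

(b) Let $t=Lr$ and $N=12Lt\le k/2$. Take a partition matroid with $N$ parts of two elements, whose union is $E$, and with $k-N$ parts that each consist of one dummy element. Divide the first $N$ parts into $4t$ groups of $3L$ parts. Form $J$ by choosing one of the $6L$ elements of each group, uniformly and independently. Lemma 2 applies to $J$. Put
$$f(X)=g_J(X\cap E),\qquad w=|E\setminus J|-t=2N-5t\le k.$$

Let $S^*$ be a base that avoids $J$. After any deletion, at least $t$ elements of $E\setminus J$ survive, and they lie in at least $t/2$ parts. In each of these parts, we can keep or add an element outside $J$. Thus $\operatorname{val}(S^*)\ge t/2$.

For a fixed base $S$, the number $|S\cap J|$ is binomial with parameters $4t$ and $1/2$. By Hoeffding's inequality, it is at least $t$ with probability at least $1-e^{-t/2}$. In that event, choose $t$ elements of $S\cap J$, and delete all of $E\setminus J$ except the $t$ elements that share a part with them. This deletes exactly $w$ elements. Every ultimate solution then consists of dummies and elements of $J$, so $\operatorname{val}(S)\le r$.

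As in the proof of Theorem 1, some $J$ satisfies
$$\mathbb E[\operatorname{val}(S)]\le r+t\Big(\frac1k+e^{-t/2}\Big)\le3r=\frac6L\cdot\frac t2.\qquad\square$$

## 6. Conclusion.

The exactness theorem of Münch et al. for $\mathrm M^\natural$-concave functions, and their constant factor for $w$ up to order $k/\log^2k$, do not extend from uniform matroids to partition matroids. Over general matroids, the best factor of randomized algorithms with polynomially many queries is $\max\{k^{-1/3},w^{-1/5}\}$, up to factors polylogarithmic in $n$. If the initial solution must be a base, the best factor in terms of $k$ is $k^{-1/2}$, up to logarithmic factors.

Our lower bounds use the value oracle and do not apply to uniform matroids. We also leave open whether Theorem 2 can be derandomized. Algorithm 3 chooses among only $O(\log^2(2\mu))$ candidates, but we do not know how to recognize a good one efficiently.

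## A. Appendix: Omitted Proofs.

### A.1. Proof of Lemma 1.

The function $\varphi(Y)=f(Y)-\tau|Y|$ is submodular, and it is nonnegative on subsets of $G$. Write $X=\{x_1,\dots,x_p\}$. For each $i$, choose $Y_i\subseteq G\cup\{x_i\}$ with $\varphi(Y_i)<0$. Necessarily $x_i\in Y_i$.

Let $W_0=\emptyset$ and $W_i=W_{i-1}\cup Y_i$. Since $W_{i-1}\cap Y_i\subseteq G$,
$$\varphi(W_i)\le\varphi(W_{i-1})+\varphi(Y_i)-\varphi(W_{i-1}\cap Y_i)\le\varphi(W_{i-1}).$$
Hence $\varphi(W_p)\le0$. As $X\subseteq W_p\subseteq G\cup X$, we conclude that $f(X)\le f(W_p)\le\tau(|G|+|X|)$. $\square$

### A.2. Proof of Lemma 2.

Fix $X'\subseteq X$ with $|X'|=\min\{t,|X|\}=g_\emptyset(X)$. If $|X'\cap J|\le r$, then
$$g_\emptyset(X)\ge g_J(X)\ge g_J(X')=|X'|=g_\emptyset(X).$$
By the union bound, the probability that $|X'\cap J|>r$ is at most $\binom tr(6L)^{-r}\le(e/6)^r\le2^{-r}$. $\square$

### A.3. Proof of Lemma 5.

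For $\tau>0$, let
$$f_\tau(X)=\min_{Y\subseteq X}\big(f(X\setminus Y)+\tau|Y|\big).$$
This is the rank function of the polymatroid of $f$ intersected with $[0,\tau]^I$. It is therefore normalized, monotone, and submodular (Edmonds 1970). It can be evaluated by submodular function minimization.

For each $\tau=2^ib/(8w)$ with an integer $0\le i\le\log_2k$, let $S_\tau$ be the output of Algorithm 1 for $f_\tau$, $M$, $U=I$, and $j=k$. Call $\tau$ *successful* if $f_\tau(S_\tau)\ge2\tau w$. In that case, every deletion set $D$ satisfies
$$f(S_\tau\setminus D)\ge f_\tau(S_\tau)-\tau w\ge\tau w.$$
Let $S^0=S_\tau$ for the largest successful $\tau$, and let $S^0=\emptyset$ if there is none.

Since $b\le\beta_k\le kb$, one of the tested values satisfies $\beta_k/(16w)<\tau\le\beta_k/(8w)$. If it is successful, the first alternative holds.

Otherwise, Proposition 1 gives $f_\tau(T)<4\tau w$ for every independent set $T$. Thus $T$ has a subset $Y$ with $|Y|<4w$ and $f(T\setminus Y)<\beta_k/2$. Given a deletion set $D$, apply this to an independent set $T\subseteq I\setminus D$ with $f(T)\ge\beta_k$. Then $|Y|\le K$ and $f(Y)\ge\beta_k/2$, which proves the second alternative. $\square$
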